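# Parametric Complexity and Discretization Cost of State Space Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operators are defined on function spaces and run on grids. Which operators can a small one represent, and how fine must the grid be? We answer both questions, up to polynomial equivalence, for State Space Neural Operators (SS-NOs) in dimension $d\ge2$. For every operator, the number of parameters needed is equivalent to the memory needed by an algorithm that evaluates the operator. On a grid, size and resolution correspond in the same way to the length and the number of processors of a parallel program.

It follows that $\mathrm{polylog}(1/\varepsilon)$ parameters approximate the solution operators of the Darcy, heat and wave equations with discontinuous coefficients, of the 2D Navier–Stokes equations, and of Hamilton–Jacobi equations past singularities. The same weights work on all grids beyond a polynomial resolution. Fourier neural operators need $\varepsilon^{-\Omega(1)}$ parameters already for linear transport.

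We also determine what discretization costs. Efficient continuous SS-NOs can always be replaced by efficient discrete ones if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. For transport of $C^s$ data, the optimal error with $P$ parameters at resolution $N$ is $N^{-s}+(PN^{d-1})^{-s/d}$, up to logarithms.

## 1 Introduction

Neural operators learn solution maps of partial differential equations (PDEs) with weights that do not refer to a grid. The Fourier Neural Operator (FNO) of Li et al. (2021) uses band-limited convolutions. The SS-NO of Koren and Lanthaler (2026) uses linear recurrences along the coordinate axes, and performs well in experiments with far fewer parameters.

Bendahi et al. (2026) began the numerical analysis of SS-NOs by bounding the distance between a given network and its discretization. A user also needs to know, for a given *operator*, whether some network is at once small, stable and accurate on an affordable grid. Smoothness does not decide this, since general $C^k$ operators require exponentially large networks (Lanthaler and Stuart, 2023). We give a criterion that is both necessary and sufficient. Our contributions are the following.

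- *A characterization.* In the continuum, the parameter count of SS-NOs is polynomially equivalent to algorithmic memory (Theorem 3.1). On grids, SS-NOs are equivalent to parallel programs (Theorem 4.1).
- *The cost of discretization.* Whether the continuous model is more efficient than every discrete one is equivalent to a standard conjecture of complexity theory (Theorem 4.2). For transport we find the trade-off between size and resolution unconditionally (Theorem 4.3).
- *Exponential savings for PDEs.* We obtain networks of polylogarithmic size for inputs of low regularity, with input-to-state stability (ISS) bounds uniform in the resolution (Theorem 5.1). We also separate SS-NOs exponentially from FNOs and factorized FNOs (Theorem 5.2).

## 2 Related Work

**Parametric complexity of operator learning.** For inputs of finite smoothness, sizes algebraic in $1/\varepsilon$ are known for Darcy flow and Navier–Stokes (Kovachki et al., 2021), for classical solutions of Hamilton–Jacobi equations (Lanthaler and Stuart, 2023), and for families of dissipative equations (Chandramoorthy et al., 2026). Polylogarithmic sizes are known for elliptic problems with analytic data (Marcati and Schwab, 2023). The closest precedent for our PDE bounds is due to Heiß et al. (2023), whose U-Nets emulate multigrid for Darcy flow on a fixed mesh with polylogarithmically many weights. All of these are sufficient conditions. Kovachki et al. (2024) study the class of efficiently approximable operators, but define it through the approximation rate itself. We know of no earlier intrinsic description of such a class.

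**State space models and discretization.** Koren and Lanthaler (2026) prove that SS-NOs are universal. Lanthaler et al. (2024) bound the discretization error of FNOs. Bendahi et al. (2026) treat kernels that are band-limited or have fast Fourier decay, and add an ISS estimate. Their bound grows exponentially with depth. Theorem 4.2 shows that, under a standard conjecture, a superpolynomial cost remains even if the network is redesigned for the grid.

**Networks and parallel computation.** The equivalence of parallel time and sequential space is classical (Pratt and Stockmeyer, 1976; Fortune and Wyllie, 1978). So are scans as a parallel primitive (Blelloch, 1989) and communication along the rows and columns of a processor array (Prasanna Kumar and Raghavendra, 1987). Sequence models have been related to parallel complexity by Sanford et al. (2024), Merrill et al. (2024), and Merrill and Sabharwal (2025). Those works concern strings of tokens. Here the data are functions, the only nonlocal operations are fixed convolutions, and one set of weights must serve every fine grid and the continuum.

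## 3 Preliminaries and Continuous Complexity

### 3.1 Definitions and Notation

**Notations.** Let $D=[0,1)^d$ and $[n]=\{0,\dots,n-1\}$, and let $\|\cdot\|$ be the $L^2(D)$ norm. We identify functions on the grid $\frac1N[N]^d$ with step functions on $D$. The operator $\Pi_N$ takes cell averages, and $\mu_N$ is the uniform probability measure on $\frac1N[N]$. The value $N=\infty$ denotes the continuum, with $\mu_\infty$ Lebesgue measure, $\Pi_\infty=I$ and $1/N=0$.

Accuracies in the theorems satisfy $0<\varepsilon\le1/4$. The constants $c,C$ and the polynomials $\mathrm{poly}(\cdot)$ depend only on $d$, the numbers of input and output channels, and the fixed constants in the hypotheses.

**Definition 3.1 (SS-NO).** A forward ($+$) or backward ($-$) *scan* along axis $j$, with parameters $\rho\ge0$ and $\omega,\phi\in\mathbb R$, is
$$
(Sv)(x)=\int \mathbf 1_{\{\pm(x_j-y)\ge0\}}\,e^{-\rho|x_j-y|}\cos\big(\omega(x_j-y)+\phi\big)\,v(x_1,\dots,y,\dots,x_d)\,d\mu_N(y).
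$$
It is *cumulative* if $\rho=\omega=\phi=0$. An SS-NO at resolution $N$ is
$$
\Psi_N=\mathcal Q\circ\mathcal L_{T-1}\circ\dots\circ\mathcal L_0\circ\mathcal R,\qquad
\mathcal L_tv=\sigma\Big(W_tv+\sum_k C_{t,k}\,S_{t,k}(B_{t,k}^\top v)+b_t\Big).
$$
Here $\sigma=\mathrm{ReLU}$, the $S_{t,k}$ are scans, and $B_{t,k},C_{t,k}$ are vectors. The lifting $(\mathcal Ra)(x)$ is affine in $(a(x),x)$, and $\mathcal Q$ is pointwise affine. The network has *size $P$* if it has at most $P$ real parameters, zeros included, each of modulus at most $2^P$.

*Remark 3.1.* These are the axis-wise spatial scans of Koren and Lanthaler (2026), discretized by Riemann sums as in Bendahi et al. (2026). The latter paper mainly studies a *sum-form* kernel $\sum_j\mathcal K^{(j)}(z_j)$, whose $j$-th term integrates out the other coordinates. Theorem 5.2 shows that this variant is much weaker.

Fix a set $\mathcal A$ of functions $a\colon D\to[-1,1]^{d_a}$ and an operator $\mathcal G\colon\mathcal A\to L^2(D;\mathbb R^{d_u})$ with $\|\mathcal G(a)\|\le C$. We call $\mathcal A$ *regular* if, for some $s>0$, we have $\|a-\Pi_Na\|\le CN^{-s}$ for all $a\in\mathcal A$ and all $N$. Any uniform bound in a Hölder space, in $H^s$ with $s>0$, or in $BV$ implies this. In particular, inputs may be discontinuous.

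**Definition 3.2 (Accuracy).** An SS-NO is *$\varepsilon$-accurate at resolution $N$* if
$$
\|\Psi_N(a')-\mathcal G(a)\|\le\varepsilon
$$
for all $a\in\mathcal A$ and all grid functions $a'$ with $\|a'-\Pi_Na\|_\infty\le1/N$. It is *$\varepsilon$-accurate from resolution $N_0$* if this holds for every $N_0\le N\le\infty$. We write $\mathrm{Size}(\varepsilon)$ for the least size of an SS-NO that is $\varepsilon$-accurate at $N=\infty$.

We compare networks with algorithms. Let $n$ be a power of two. A *reading* of $a$ at mesh $n$ is an array $q=(q_p)_{p\in[n]^d}$ with components in $\frac1n\mathbb Z$ and $\|q-\Pi_na\|_\infty\le1/n$. An algorithm at mesh $n$ maps $q$ to an array $y=(y_p)_{p\in[n]^d}$ in fixed-point binary. It is *$\varepsilon$-accurate* if $\|y-\mathcal G(a)\|\le\varepsilon$ for all $a\in\mathcal A$ and all readings of $a$.

**Definition 3.3 (Memory).** A *machine with memory $\ell$* has a state of $\ell$ bits and a transition circuit of at most $\ell$ Boolean gates. The circuit receives the state and the entry of $q$ whose index is written in a designated part of the state. Started from an index $p$, the machine reaches a stationary state that displays $y_p$. We write $\mathrm{Mem}(\varepsilon)$ for the least memory of an $\varepsilon$-accurate machine, over all meshes.

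This is space complexity with a read-only input and with the program counted as memory. A Turing machine whose program and work space fit in $\ell$ bits gives a machine with memory $\mathrm{poly}(\ell+\log n)$. The running time is unrestricted.

### 3.2 Parameters and Memory

**Theorem 3.1 (Continuous Characterization).** *Let $d\ge2$ and let $\mathcal A$ be regular. For every operator $\mathcal G$,*
$$
\mathrm{Size}(2\varepsilon)\le\mathrm{poly}\big(\mathrm{Mem}(\varepsilon)+\log\tfrac1\varepsilon\big),\qquad
\mathrm{Mem}(4\varepsilon)\le\mathrm{poly}\big(\mathrm{Size}(\varepsilon)+\log\tfrac1\varepsilon\big).
$$

Thus SS-NOs approximate $\mathcal G$ at an algebraic rate exactly when $\mathcal G$ can be evaluated in memory $\mathrm{poly}(1/\varepsilon)$. They approximate it at a rate $\exp(-P^c)$ exactly when memory $\mathrm{polylog}(1/\varepsilon)$ suffices. No smoothness or PDE structure is assumed of $\mathcal G$. The statement is false for $d=1$, by Theorem 4.3. The proof, in Appendix B, goes through the discrete theory.

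## 4 Discrete Framework

### 4.1 Size and Resolution

We first record a crude discretization bound. It uses the layerwise recursion of Lanthaler et al. (2024) and Bendahi et al. (2026), but needs no Fourier decay of the kernels.

**Lemma 4.1.** *For an SS-NO of size $P$, an input with $\|a\|_\infty\le1$, and a grid function with $\|a'\|_\infty\le2$,*
$$
\|\Psi_N(a')-\Psi_\infty(a)\|\le2^{CP^2}\big(\|a'-a\|+1/N\big).
$$

This guarantees accuracy only on exponentially fine grids. The resolution that an operator really needs is governed by parallel computation.

**Definition 4.1 (Parallel Program).** A *program* has $M\ge n^d$ processors, with $M$ a power of two. Processor $i\in[M]$ holds a word $z(i)\in\{0,1\}^w$. At step $t$, all processors perform
$$
z(i)\leftarrow g_t\big(i,\;z(i),\;z(\pi_t(i,z(i)))\big),
$$
where $g_t$ and $\pi_t$ are Boolean circuits. The first $n^d$ addresses are identified with $[n]^d$ by their base-$n$ digits. Processor $p$ starts with $q_p$ and ends with $y_p$, and the others start with zero. The *length* of the program is the sum of $w$, $\log_2M$, the number of steps, and the number of gates in all the $g_t$ and $\pi_t$.

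So each step reads an array at computed indices and applies an entrywise map. The length measures parallel time together with the size of the code.

**Theorem 4.1 (Discrete Characterization).** *Let $d\ge2$, and let $\mathcal A$ be arbitrary.*

*(a) If $\mathcal G$ has an $\varepsilon$-accurate program of length $\ell$ with $M$ processors, then it has an SS-NO of size $\mathrm{poly}(\ell+\log\frac1\varepsilon)$ that is $2\varepsilon$-accurate from resolution $\mathrm{poly}(M/\varepsilon)$. All its scans are cumulative, and its weights lie in $[-1,1]$ and have $\mathrm{poly}(\ell+\log\frac1\varepsilon)$ bits.*

*(b) If an SS-NO of size $P$ is $\varepsilon$-accurate at a resolution $N$ that is a power of two, then $\mathcal G$ has a $2\varepsilon$-accurate program of length $\mathrm{poly}(P+\log\frac N\varepsilon)$ with $N^d$ processors.*

In particular, polylogarithmic size and polynomial resolution can be achieved together exactly when $\mathcal G$ has programs of polylogarithmic length with polynomially many processors. This is the operator analogue of the class $\mathsf{NC}$.

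*Proof (Sketch).* For (a), each processor owns a thin strip $\{x_1\in J_i\}$ and learns its address from the binary digits of $x_1$. Integrating along $x_1$ against a diagonal mask copies its word to the transverse strip $\{x_2\in J_i\}$. Every strip crosses every transverse strip, so one masked integration along $x_2$ performs all reads at once. Thresholding after each integration removes the quadrature error exactly, which is why the resolution does not grow with the number of steps.

A continuous map cannot turn real inputs into bits without sometimes failing. We therefore run many copies of the program with shifted quantizers and average their outputs. The copies occupy more strips but share all weights. Part (b) evaluates each scan by recursive doubling. The full proofs are in Appendices A and B. $\square$

### 4.2 The Cost of Discretization

For $0<s\le1$, let $\mathcal H_s$ be the set of scalar functions with $|a|\le1$ and $|a(x)-a(x')|\le|x-x'|^s$.

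**Theorem 4.2 (The Continuous-to-Discrete Gap).** *Let $d\ge2$. The following are equivalent.*

1. $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.
2. *Every $\mathcal G\colon\mathcal H_1\to\mathcal H_1$ that is $1$-Lipschitz in $L^2$ and satisfies $\mathrm{Size}(\varepsilon)\le\varepsilon^{-O(1)}$ has SS-NOs of size $\varepsilon^{-O(1)}$ that are $\varepsilon$-accurate from resolution $\varepsilon^{-O(1)}$.*

The first statement is widely believed to be false. If it is false, some stable operator has small continuous SS-NOs but no family of SS-NOs whose size and resolution are both polynomial.

The next result is unconditional. Let $\mathcal T$ be the time-$\frac12$ solution operator of $\partial_tu+\partial_1u=0$ with zero inflow:
$$
(\mathcal Ta)(x)=\mathbf 1_{\{x_1\ge1/2\}}\,a(x-e_1/2).
$$

**Theorem 4.3 (Size–Resolution Trade-off).** *Let $d\ge1$, $\mathcal A=\mathcal H_s$ and $\mathcal G=\mathcal T$. For an integer $P\ge1$ and a power of two $N\ge2$, put*
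$$
E(P,N)=N^{-s}+(PN^{d-1})^{-s/d}.
$$
*If an SS-NO of size $P$ is $\varepsilon$-accurate at resolution $N$, then $\varepsilon\ge cE(P,N)$. Conversely, some SS-NO of size $P\,\mathrm{poly}(\log N)$ is $CE(P,N)$-accurate at resolution $N$. For $d=1$, the lower bound $\varepsilon\ge cP^{-s}$ also holds at $N=\infty$.*

A network of polylogarithmic size therefore converges no faster than $N^{-s(d-1)/d}$, up to logarithms. Reaching the rate $N^{-s}$ that the data allow takes about $N$ parameters. So the oversampling in Theorem 4.1(a) cannot be avoided altogether. Both theorems are proved in Appendix C.

## 5 Applications

### 5.1 Polylogarithmic Size and ISS for PDEs

We consider three families of operators, at a fixed time $t_*>0$.

**(L) Linear equations with rough coefficients.** Fix $0<\kappa<1$. The input $(a_1,a_2)$ defines a coefficient $\alpha=1+\kappa a_1$ and data $f=a_2$. Let $R_\alpha=(-\nabla\cdot\alpha\nabla)^{-1}$ with Dirichlet conditions, and let $\mathcal G(a)=g(R_\alpha)f$. We assume that $g$ is Hölder continuous on $[0,(1-\kappa)^{-1}]$, that $g(0)=0$, and that circuits of size $\mathrm{poly}(w)$ evaluate $g$ to $w$ bits. This covers:

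- Darcy flow, with $g(\lambda)=\lambda$;
- the heat equation, with $g(\lambda)=e^{-t_*/\lambda}$;
- the wave equation with zero displacement and initial velocity $f$, with $g(\lambda)=\sqrt\lambda\sin(t_*/\sqrt\lambda)$.

**(NS) Navier–Stokes.** On the two-dimensional torus with viscosity $\nu>0$, $\mathcal G(a)$ is the vorticity at time $t_*$ of the unforced flow with initial vorticity $a-\int a$.

**(HJ) Hamilton–Jacobi.** For periodic $u_0,V\in\mathcal H_1$, $\mathcal G(u_0,V)$ is the viscosity solution at time $t_*$ of $\partial_tu+\frac12|\nabla u|^2+V=0$ with $u(0)=u_0$.

**Theorem 5.1.** *Let $d\ge2$. In cases (L) and (NS) with any regular $\mathcal A$, and in case (HJ), there is an SS-NO of size $\mathrm{poly}(\log\frac1\varepsilon)$ that is $\varepsilon$-accurate from resolution $N_0=\mathrm{poly}(1/\varepsilon)$. In cases (L) and (NS) it also satisfies*
$$
\|\Psi_N(a^\delta)-\mathcal G(a)\|\le\varepsilon+C\|a^\delta-a\|^\gamma
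$$
*for all $N_0\le N\le\infty$, all $a\in\mathcal A$, and all grid functions with $\|a^\delta\|_\infty\le1$. The constants $C,\gamma>0$ depend only on the equation, and $\gamma=1$ for (NS).*

The stability constant is that of the PDE, and involves no product of layer norms. The proof is in Appendix D.

### 5.2 Separation from Fourier Architectures

The operator $\mathcal T$ has a one-step program. By Theorem 4.1(a), SS-NOs of polylogarithmic size approximate it when $d\ge2$. The other standard kernels cannot do so.

**Theorem 5.2.** *Let $d\ge2$. In Definition 3.1, replace the scans by FNO convolutions, factorized FNO convolutions (Tran et al., 2023), or sum-form convolutions. If the network has at most $P$ parameters, of any magnitude, then*
$$
\sup_{a\in\mathcal H_s}\|\Psi_\infty(a)-\mathcal Ta\|\ge c\,(P^2\log 2P)^{-s}.
$$

The proof is in Appendix C.3.

## 6 Conclusion

In dimension two and higher, the operators that SS-NOs represent efficiently are exactly those that can be evaluated with little memory. The grid they require measures how many processors a fast parallel algorithm needs. This gives exponential parameter savings on standard PDEs, and it shows that the savings are paid for in resolution.

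The equivalences hold up to polynomials whose degrees we have not optimized. The networks emulate digital algorithms, and evaluating them still costs $\mathrm{poly}(1/\varepsilon)$ operations. We do not claim that gradient descent finds them.

## Appendix A. Proof of Theorem 4.1(a)

We write the proof for scalar inputs and outputs. Vectors are treated componentwise. Fix $a\in\mathcal A$ and $a'$ as in Definition 3.2. For finite $N$, "point" means grid point.

### A.1 A Normal Form for the Program

Let $F(x)=\int_{\{y\in D:\,y\ge x\}}a(y)\,dy$ and $U=(F+2)/4\in[\frac14,\frac34]$. The function $F$ is $1$-Lipschitz in each variable and vanishes when a coordinate equals $1$. Moreover,
$$
(\Pi_na)_p=n^d\sum_{e\in\{0,1\}^d}(-1)^{|e|}F\big((p+e)/n\big).
$$
Put $\tau=2^{-d-3}n^{-d-1}$. Any numbers $u_p$ with $|u_p-U(p/n)|\le\tau$ determine $\Pi_na$ to within $1/(2n)$. Rounding the result gives a reading of $a$. We prepend these $O(1)$ steps to the program, so that its input is $(u_p)$.

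We also append a step that replaces $y_p$ by $\delta_p=y_p-y_{p-e_1}$, where $y=0$ outside $[n]^d$. Correct outputs satisfy $\|y\|\le C$, hence $|y_p|\le Cn^{d/2}$. We discard the higher bits and store $\delta_p$ in two's complement. Then $\delta_p=\mathrm{dec}(z(p))$ for a linear map satisfying
$$
|\mathrm{dec}(z)|\le Y:=CM\qquad\text{for all }z\in[0,1]^w.
$$
The new program has length $\mathrm{poly}(\ell)$.

### A.2 Building Blocks

A layer can carry a channel $v$ along as the pair $\sigma(v),\sigma(-v)$. Define
$$
\mathrm{clip}(t)=\sigma(t)-\sigma(t-1),\qquad \mathrm{thr}(t)=\mathrm{clip}(3t-1),\qquad u\odot v=\sigma(u+v-1).
$$
For $u\in[0,1]$ we have $u\odot1=u$ and $u\odot0=0$. Using $\odot$ for AND and $1-u$ for NOT, every Boolean circuit becomes a pointwise network of polynomial size. It is exact on bits, and it maps inputs in $[0,1]$ to outputs in $[0,1]$.

We use bit extraction as in Bartlett et al. (1998). Given $t_0\in[0,1)$ and a margin $\xi>0$, set
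$$
\beta_r=\mathrm{clip}\big((t_{r-1}-\tfrac12)/\xi\big),\qquad t_r=2t_{r-1}-\beta_r .
$$
The $\beta_r$ always lie in $[0,1]$. If $\mathrm{dist}(t_0,2^{-k}\mathbb Z)\ge\xi$, then $\beta_1,\dots,\beta_k$ are the first $k$ binary digits of $t_0$.

Let $\Theta$ and $1/\eta\ge8n$ be powers of two, to be chosen later. Put
$$
h=\frac{\eta}{M\Theta},\qquad N_0=\frac1{\eta h},
$$
and let $N\ge N_0$. Call $t$ *clean* if $\mathrm{dist}(t,h\mathbb Z)\ge\eta h$. We extract the first $\log_2(1/h)$ digits of each coordinate, and they are exact when that coordinate is clean. The cutoff
$$
\chi(t)=\mathrm{clip}\big(\mathrm{dist}(t,h\mathbb Z)/(\eta h)-1\big)
$$
vanishes unless $t$ is clean. It is computed exactly by composing $O(\log\frac1h)$ tent maps (Telgarsky, 2016).

Let $S_r^\pm$ be the cumulative scans along axis $r$. For channels $\beta,u$ with values in $[0,1]$, define
$$
\mathrm{Fetch}_r[\beta,u]=\mathrm{clip}\big(h^{-1}(S_r^++S_r^-)[\chi(x_r)\odot\beta\odot u]\big).
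$$

**Lemma A.1.** *Fix a line parallel to axis $r$, an interval $J=[jh,(j+1)h)\subset[0,1)$, and $\bar u\in[0,1]$. Suppose that on this line $\beta=\mathbf 1_J(x_r)$ whenever $x_r$ is clean, and $|u-\bar u|\le\xi$ whenever $x_r\in J$ is clean. Then*
$$
\Big|h^{-1}\!\int\chi\odot\beta\odot u\,d\mu_N-\bar u\Big|\le2\xi+C\eta .
$$
*Also, $|\mathrm{Fetch}_r[\beta,u]-\bar u|\le2\xi+C\eta$ at every point of the line.*

*Proof.* The integrand vanishes outside $J$. It equals $u$ on the central subinterval of length $(1-4\eta)h$, and lies in $[0,1]$ on the rest of $J$. The $\mu_N$-measure of an interval differs from its length by at most $1/N\le\eta h$. This gives the first bound. Finally, $(S_r^++S_r^-)v(x)$ is the line integral of $v$ plus $v(x)/N$, which gives the second. $\square$

### A.3 The Simulation

Let $p(i)\in[n]^d$ consist of the lowest $d$ base-$n$ digits of the address $i$. For $\theta\in[\Theta]$, copy $\theta$ of processor $i$ owns the interval
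$$
J_{i,\theta}=\frac{p_1(i)}n+h\,[\,i\Theta+\theta,\;i\Theta+\theta+1).
$$
These intervals are disjoint, and $J_{i,\theta}\subset p_1(i)/n+[0,\eta)$. A circuit of size $\mathrm{poly}(\log\frac1h)$ decides from the digits of a clean $t$ whether it lies in some $J_{i,\theta}$, and if so returns $(i,\theta)$. All tests below are circuits acting on digits and words.

**Step 1: reading the input.** One backward cumulative scan per axis gives $\int_{y\ge x}a'=F(x)+O(1/N)$. An affine map and clipping give a channel $V_1=U+O(1/N)$. For $r=2,\dots,d$, let $V_r=\mathrm{Fetch}_r[\beta,V_{r-1}]$, where $\beta$ tests that $x_1$ lies in some $J_{i,\theta}$ and that $x_r\in p_r(i)/n+[0,h)$.

By Lemma A.1 and the Lipschitz bound on $U$, each such step replaces the argument $x_r$ of $U$ by $p_r(i)/n$, with total error $O(\eta)$. Hence
$$
V_d(x)=U(p(i)/n)+O(\eta)\qquad\text{whenever }x_1\in J_{i,\theta}\text{ is clean.}\tag{1}
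$$

We quantize with shifts, in the spirit of Lu et al. (2021). Call $\theta$ *good* if
$$
\mathrm{dist}\big(U(p/n)+\theta\tau/\Theta,\ \tau\mathbb Z\big)\ge\tau/(2\Theta)\qquad\text{for all }p\in[n]^d.
$$
Each $p$ excludes at most one $\theta$ per input channel. So at most $Cn^d$ copies are bad.

For good $\theta$, let $u_p^\theta$ be $U(p/n)+\theta\tau/\Theta$ rounded down to a multiple of $\tau$. Then $|u_p^\theta-U(p/n)|\le\tau$, so $u^\theta$ is a valid input. Write $z^\theta$, $\delta^\theta$ and $y^\theta$ for the words and outputs of the program on this input. We have $\|y^\theta-\mathcal G(a)\|\le\varepsilon$.

Take $\eta$ so small that the error in (1) is at most $\tau/(4\Theta)$. For good $\theta$, bit extraction from $V_d+\theta\tau/\Theta$ with margin $\tau/(4\Theta)$ then returns $u^\theta_{p(i)}$ exactly. We mask the result by the test $i<n^d$. This gives channels $Z(x)\in[0,1]^w$ that satisfy the following invariant at the start of the program:
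$$
Z(x)=z^\theta(i)\qquad\text{whenever }\theta\text{ is good and }x_1\in J_{i,\theta}\text{ is clean.}\tag{2}
$$

**Step 2: one step of the program.** Take $\eta$ so small that $C\eta\le1/3$ in Lemma A.1. Let $\beta'$ test that $x_1$ and $x_2$ have the same extracted digits, and set, bit by bit,
$$
Z'=\mathrm{thr}\big(\mathrm{Fetch}_1[\beta',Z]\big).
$$
By (2) and Lemma A.1 with $\xi=0$, we have $Z'(x)=z^\theta(j)$ exactly whenever $\theta$ is good and $x_2\in J_{j,\theta}$ is clean.

Next, let $\beta''$ test that $x_1\in J_{i,\theta}$ and $x_2\in J_{\pi_t(i,Z(x)),\theta}$ for some $(i,\theta)$. Set
$$
Z''=\mathrm{thr}\big(\mathrm{Fetch}_2[\beta'',Z']\big).
$$
If $\theta$ is good and $x_1\in J_{i,\theta}$ is clean, then $Z=z^\theta(i)$ along the whole line of integration. Lemma A.1 gives $Z''(x)=z^\theta(\pi_t(i,z^\theta(i)))$. The pointwise update $Z\leftarrow g_t(i,Z,Z'')$ therefore restores (2) for the next step.

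**Step 3: writing the output.** Let $\beta_0$ test, using only $x_1$, that $x_1\in J_{p,\theta}$ for some $p\in[n]^d$ and some $\theta$. Let $\beta_1$ test that $\lfloor nx_r\rfloor=p_r$ for $r=2,\dots,d$. The network outputs
$$
\Psi_N(a')=(\Theta h)^{-1}\,\mathrm{dec}\big(S_1^+[\chi(x_1)\odot\beta_0\odot\beta_1\odot Z]\big).
$$
On each line, the integrand is supported in $n^d\Theta$ intervals of $\mu_N$-measure at most $2h$. Hence $|\Psi_N(a')|\le2Yn^d$ everywhere.

Suppose that $x$ lies in mesh cell $p$, that $x_2,\dots,x_d$ are clean, and that $x_1\ge p_1/n+\eta$. The scan then collects exactly the intervals $J_{p',\theta}$ with $p'_1\le p_1$ and $p'_r=p_r$ for $r\ge2$. By Lemma A.1, a good copy contributes $(\delta_{p'}^\theta+O(Y\eta))/\Theta$. A bad copy contributes $O(Y/\Theta)$. The differences telescope, so
$$
\Psi_N(a')(x)=\frac1\Theta\sum_{\theta\text{ good}}y_p^\theta+O\big(nY(\eta+n^d/\Theta)\big).
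$$
The grid cells of the remaining points, together with the grid cells that straddle two mesh cells, have total measure $O(n\eta)$. Therefore
$$
\|\Psi_N(a')-\mathcal G(a)\|\le\varepsilon+CnY(\eta+n^d/\Theta)+CYn^d\sqrt{n\eta}.
$$
Since $n^d\le M$, we can choose first $\Theta$ and then $1/\eta$, both at most $\mathrm{poly}(M/\varepsilon)$, so that the right side is at most $2\varepsilon$ and the conditions of Steps 1 and 2 hold. Then $N_0\le\mathrm{poly}(M/\varepsilon)$.

**Step 4: size and weights.** The network does not depend on $N$. Its width and depth are $\mathrm{poly}(\ell+\log\frac1\varepsilon)$, and its weights are dyadic with that many bits.

ReLU is positively homogeneous. We can therefore scale each layer by a power of two, with cumulative scaling of the biases, to bring all weights into $[-1,1]$. This multiplies the output by $2^{-k}$, where $k\le\mathrm{poly}(\ell+\log\frac1\varepsilon)$. We restore it by applying $k$ layers $(v,v)\mapsto(v+v,v+v)$ to its positive and negative parts. $\square$

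## Appendix B. Proofs of the Converse and of Theorem 3.1

### B.1 Programming Conventions

We use three standard facts.

- An operation on words that takes time $\mathrm{poly}(w)$ is a circuit of size $\mathrm{poly}(w)$. Real constants can be hard-wired to $w$ bits.
- Processors can be indexed by tuples, and a sum or minimum over one index takes logarithmically many steps. So a product of $m\times m$ matrices takes $O(m^3)$ processors and $O(\log 2m)$ steps.
- Consider $k$ parallel steps of additions, multiplications, minima and ReLUs whose exact values are bounded by $2^b$, with $b\ge1$. Rounding errors grow by a factor $O(2^b)$ per step. So $O(kb+\log\frac1\varepsilon)$ bits per number give entrywise error $\varepsilon$.

### B.2 Proof of Lemma 4.1

A scan has norm at most one on $L^2$ and on $L^\infty$. Hence each layer is $2^{CP}$-Lipschitz in both norms. There are at most $P$ layers, so all hidden states are bounded by $2^{CP^2}$.

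On its half-line, a scan kernel is bounded by $1$ and is $(\rho+|\omega|)$-Lipschitz. Let $v$ be a step function on the $N$-grid. Comparing cell by cell, and treating the cell of $x$ separately, the continuous and discrete scans of $v$ differ at $x$ by at most $(\rho+|\omega|+2)\|v\|_\infty/N$.

The $L^2$ distances $e_t$ between continuous and discrete hidden states thus satisfy
$$
e_0\le2^{CP}(\|a'-a\|+1/N),\qquad e_{t+1}\le2^{CP}e_t+2^{CP^2}/N .
$$
Iterating and applying $\mathcal Q$ proves the lemma. $\square$

### B.3 Proof of Theorem 4.1(b)

Take mesh $n=N$, so that every reading is an admissible $a'$. Each processor stores the hidden vector at its grid point.

A forward scan of $v$ along axis $j$ equals $\mathrm{Re}(e^{i\phi}\psi)$, where $\psi$ is obtained from $v/N$ by the updates
$$
\psi(x)\leftarrow\psi(x)+e^{(-\rho+i\omega)2^r/N}\,\psi(x-2^re_j/N),\qquad r=0,\dots,\log_2N-1.
$$
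Terms outside $D$ are omitted. Backward scans are symmetric, and all other operations are pointwise. There are $\mathrm{poly}(P+\log N)$ arithmetic steps, with values bounded by $2^{CP^2}$. By B.1, a program of the stated length computes $\Psi_N(q)$ to within $\varepsilon$. $\square$

### B.4 Proof of Theorem 3.1

We use the classical simulations between space and parallel time.

*A machine with memory $\ell$ gives a program of length $\mathrm{poly}(\ell)$.* Besides the $n^d\le2^\ell$ input processors, use one processor for each state. It reads the input entry that its state requests and stores the successor state. Then, $\ell$ times, it replaces its stored state by the one stored at that state's processor. It now holds the state reached after $2^\ell$ transitions, which is the final state of any terminating run. Processor $p$ reads the result at the initial state for $p$.

*A program of length $\ell$ gives a machine with memory $\mathrm{poly}(\ell)$.* To find $z(i)$ after step $t$, recursively find $z(i)$ and then $z(\pi_t(i,z(i)))$ before step $t$, and apply $g_t$. The recursion has depth at most $\ell$, and each frame has $O(\ell)$ bits. One move of this stack procedure is a circuit of size $\mathrm{poly}(\ell)$.

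The first simulation and Theorem 4.1(a) give the bound on $\mathrm{Size}(2\varepsilon)$.

Conversely, let $\Psi$ have size $P$ and be $\varepsilon$-accurate at $N=\infty$. By Lemma 4.1 and regularity, it is $2\varepsilon$-accurate at a power of two $N$ with $\log N=O(P^2+\log\frac1\varepsilon)$. Theorem 4.1(b) and the second simulation give the bound on $\mathrm{Mem}(4\varepsilon)$. $\square$

## Appendix C. Proofs of the Discretization and Separation Results

### C.1 Proof of Theorem 4.2

**(1) implies (2).** By Theorem 3.1, $\mathcal G$ has an $\varepsilon$-accurate machine with memory $\ell=\varepsilon^{-O(1)}$. Its mesh $n'$ may be exponentially large. Let $n\asymp1/\varepsilon$ be a power of two, and let $q$ be a reading of $a\in\mathcal H_1$ at mesh $n$. Let $a_q$ be the truncation to $[-1,1]$ of
$$
x\mapsto\min_p\,(q_p+|x-p/n|).
$$
Then $a_q\in\mathcal H_1$ and $\|a_q-a\|_\infty\le C/n$.

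A Riemann sum followed by rounding computes any entry of a fixed reading of $a_q$ at mesh $n'$, in polynomial space. Run the machine on this reading, recomputing entries on demand, and let $y$ be its output. Then
$$
\|\Pi_ny-\mathcal G(a)\|\le\|y-\mathcal G(a_q)\|+\|\mathcal G(a_q)-\mathcal G(a)\|+\|(I-\Pi_n)\mathcal G(a)\|\le C\varepsilon .
$$
Cut off each run after $2^\ell$ transitions, and round $\Pi_ny$ to precision $\varepsilon$. A single polynomial-space algorithm computes any bit of the result from $q$, the position of the bit, and the description of the machine.

By (1), these bits have circuits of size $\varepsilon^{-O(1)}$. In a program with $n^d$ processors, each processor collects $q$ in $n^d$ steps and applies these circuits. Theorem 4.1(a) now gives (2), after rescaling $\varepsilon$.

**(2) implies (1).** Let $L\in\mathsf{PSPACE}$, padded so that all lengths lie in $\{4,16,64,\dots\}$. For a string $b$ of such a length $k$, put
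$$
a_b(x)=\tfrac1k+b_{\lfloor kx_1\rfloor}\,\mathrm{dist}\big(x_1,\tfrac1k\mathbb Z\big)\in\mathcal H_1,\qquad r_k=\tfrac1{4k^2}.
$$
Distinct strings of the same length $k$ give functions at distance at least $(12k^3)^{-1/2}\ge r_k$. Strings of lengths $k<k'$ give functions at distance at least $5/(8k)\ge r_k\ge r_{k'}$.

Let $\mathcal G(a)$ be the constant function with value
$$
\sup_{b\in L}\big(r_{|b|}-\|a-a_b\|\big)_+ ,
$$
or zero if $L$ is empty. This operator is $1$-Lipschitz, and the distance bounds give $\mathcal G(a_b)=r_{|b|}\mathbf 1_L(b)$.

A machine at mesh $n\asymp1/\varepsilon$ can store its whole input and enumerate the strings with $r_{|b|}\ge\varepsilon/2$, testing each for membership in $L$. Hence $\mathrm{Mem}(\varepsilon)\le\varepsilon^{-O(1)}$. By Theorem 3.1, the same holds for $\mathrm{Size}(\varepsilon)$.

By (2) and Theorem 4.1(b), there is an $(r_k/4)$-accurate program whose length and number of processors are $k^{O(1)}$. It unrolls into a Boolean circuit of size $k^{O(1)}$. A reading of $a_b$ can be computed from $b$ in polynomial time. Comparing the mean of the output with $r_k/2$ decides whether $b\in L$. Thus $L\in\mathsf{P/poly}$. $\square$

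### C.2 Proof of Theorem 4.3

For even $n$, let $m=n^d/2$ be the number of mesh cells in the left half $\{x_1<\frac12\}$. Take translates $\varphi_p$ of one Lipschitz bump, with $\varphi_p$ supported in cell $p$ and equal to $c_0n^{-s}$ on the concentric cube of half the side. For a small constant $c_0$,
$$
a_z=\sum_pz_p\varphi_p\in\mathcal H_s\qquad\text{for all }z\in[-1,1]^m.\tag{3}
$$

**Lower bound.** We combine the antipodal argument of DeVore et al. (1989) with a cut argument as in Thompson (1979). Suppose that the output on the right half, for input $\Pi_Na_z$, is determined by a continuous function $\Gamma(z)\in\mathbb R^R$. We claim that $\varepsilon\ge cR^{-s/d}$.

Take the least even $n$ with $m\ge2R$. The $R$-skeleton of $[-1,1]^m$ is $(R-1)$-connected, so it receives an odd continuous map from the sphere $S^R$ (Matoušek, 2003, Section 5.3). By the Borsuk–Ulam theorem, some $z$ in the skeleton has $\Gamma(z)=\Gamma(-z)$. At least $m/2$ coordinates of $z$ equal $\pm1$. The outputs for $z$ and $-z$ agree on the right half, so
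$$
2\varepsilon\ge\|\mathcal Ta_z-\mathcal Ta_{-z}\|\ge cn^{-s}.
$$
This proves the claim.

Taking $\Gamma(z)=\Pi_Na_z$ gives $\varepsilon\ge cN^{-s}$.

For the second term, note that the input vanishes on the right half. Information enters that half only through forward scans along $x_1$. On each line, the contribution of the left half to such a scan of a channel $v$ is determined by one complex number,
$$
\int_{y<1/2}e^{(-\rho+i\omega)(1/2-y)}\,v(y,x_2,\dots,x_d)\,d\mu_N(y).
$$
By induction over the layers, these numbers determine all hidden states on the right half. They depend continuously on $z$. There are $N^{d-1}$ lines and at most $P/2$ scans, so we may take $R=PN^{d-1}$. For $d=1$ there is a single line, and the argument also applies at $N=\infty$.

**Upper bound.** Choose a power of two $n\in[2,N]$ with $n\asymp\min\{N,(PN^{d-1})^{1/d}\}$. Bit extraction from $x_j+1/(2N)$ gives the exact digits of every grid point. So we may mask a channel with values in $[0,1]$ by any test on $x$ that has a small circuit. We transport the channel $u=(a'+2)/4\in[0,1]$.

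Each row of mesh cells in direction $e_1$ contains $k=(N/n)^{d-1}$ grid lines. In a left cell $p$, let $x^p$ be the first point on line number $p_1\bmod k$ of its row. In round $r$, keep $u$ only at the points $x^p$ with $\lfloor p_1/k\rfloor=r$. Each line then carries at most one value. Apply $NS_1^+$, keep the result only at the corresponding points $x^p+e_1/2$, and add it to an accumulator.

After $\lceil n/k\rceil\le CP$ rounds, each right cell has one marked point, which carries the value $u(x^p)$ of its source cell. The accumulator vanishes elsewhere.

It remains to spread each value over its cell. Color the cells by their indices modulo $d+2$, and treat each color separately. Along every axis, apply $N(S^++S^-)-I$, where the scans have $\omega=\phi=0$ and $\rho=(d+1)n\ln N$. This sums the marked values with weights $e^{-\rho|x-x'|_1}$.

Let $x$ lie in a right cell of the given color. Its own marked point is at $\ell^1$ distance $\lambda(x)\le d/n$. All other marked points of that color are at distance at least $(d+1)/n$. So the result at $x$ is
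$$
e^{-\rho\lambda(x)}\big(u(x^p)+O(n^dN^{-d-1})\big).
$$
The factor $e^{\rho\lambda(x)}\le N^{d(d+1)}$ is computed to within $1/N$ from the digits of $x$, by a circuit of size $\mathrm{poly}(\log N)$. Multiplying a bounded channel by a binary number is a linear combination of masks. We thus recover $u(x^p)+O(1/N)$ at $x$.

Finally, select by color, undo the affine change on the right half, and output zero on the left half. The error is $O(n^{-s})=O(E(P,N))$. Each round and the spreading stage use $\mathrm{poly}(\log N)$ parameters of magnitude $\mathrm{poly}(N)$. $\square$

### C.3 Proof of Theorem 5.2

The three architectures share one property. Each nonlocal term at $x$ is a linear function of numbers attached to the axis-parallel lines through $x$, with coefficients that do not depend on the input. Over the whole network, there are at most $CP$ such numbers per line.

- For an FNO, they are the retained Fourier coefficients.
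- For a factorized FNO, they are the retained coefficients along that line.
- For the sum form, the $j$-th term depends only on $x_j$, so it is constant on lines parallel to any other axis.

Let $z$ be uniform on $\{\pm1\}^m$, and use the input $a_z$ from (3). Fix an offset in the central half-side cube of a cell, and consider the $m$ points of the right half with that offset. At these points the input vanishes and the targets are $c_0n^{-s}z_p$.

The points lie on at most $dn^{d-1}$ axis-parallel lines. So the $m$ outputs are given by a ReLU network, independent of $z$, in $R\le CPn^{d-1}$ real variables. It has at most $P$ hidden layers, each with at most $Pm$ units.

We count sign patterns layer by layer, as in Bartlett et al. (1998). Any $k$ affine functions on $\mathbb R^R$ have at most $(k+1)^R$ patterns of strict positivity. The outputs therefore have at most $(Pm+1)^{R(P+1)}$ such patterns. This is at most $e^{m/16}$ for an even $n\asymp P^2\log2P$ with a large enough constant.

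By Hoeffding's inequality, $z$ agrees with a fixed pattern in at least $3m/4$ places with probability at most $e^{-m/8}$. Hence, with probability at least $\frac12$, at least $m/4$ outputs have error at least $c_0n^{-s}$. Integrating over the offset gives
$$
\mathbb E\|\Psi_\infty(a_z)-\mathcal Ta_z\|^2\ge(2n)^{-d}\cdot\frac m8\cdot c_0^2n^{-2s}\ge cn^{-2s}.\qquad\square
$$

## Appendix D. Proof of Theorem 5.1

For (L) and (NS) we establish two properties.

- **Stability.** For all inputs bounded by $1$, $\|\mathcal G(a)-\mathcal G(\tilde a)\|\le C\|a-\tilde a\|^\gamma$, with $0<\gamma\le1$.
- **Parallel solvability.** Given a step function $q$ at mesh $n$ with $|q|\le1$, a program of length $\mathrm{poly}(\log\frac n\varepsilon)$ with $\mathrm{poly}(n/\varepsilon)$ processors computes a trigonometric polynomial of degree $\mathrm{poly}(n/\varepsilon)$ within $\varepsilon$ of $\mathcal G(q)$.

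These imply the theorem as follows. At a sufficiently fine mesh $\mathrm{poly}(n/\varepsilon)$, average the reading down to mesh $n$, truncate it to $[-1,1]$, solve, and sample the result. This program is $O(\varepsilon)$-accurate for $\mathcal G\circ\Pi_n$ on the class of all inputs bounded by $1$. Apply Theorem 4.1(a) to this operator and this class. For $N\ge N_0$ and $a\in\mathcal A$,
$$
\|\Psi_N(a^\delta)-\mathcal G(a)\|\le C\varepsilon+C\|\Pi_na^\delta-a\|^\gamma\le C\varepsilon+C\|a^\delta-a\|^\gamma+Cn^{-s\gamma}.
$$
For $a'$ as in Definition 3.2, the error is likewise at most $C\varepsilon+Cn^{-s\gamma}$. Take $n=\mathrm{poly}(1/\varepsilon)$ and rescale $\varepsilon$.

In the computations below, all exact values are polynomially bounded and there are polylogarithmically many steps. Rounding is therefore covered by B.1.

### D.1 Linear Equations

**Stability.** Meyers' estimate (Meyers, 1963) gives an exponent $r>2$ such that $\|\nabla R_\alpha f\|_{L^r}\le C\|f\|$ for all measurable $\alpha$ with values in $[1-\kappa,1+\kappa]$. On the cube it follows from the interior estimate by reflection. As in Bonito et al. (2013), the energy estimate and Hölder's inequality then give
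$$
\|\nabla(R_\alpha-R_{\tilde\alpha})f\|\le C\|(\alpha-\tilde\alpha)\nabla R_\alpha f\|\le C\|\alpha-\tilde\alpha\|^{\gamma_1}\|f\|,\qquad\gamma_1=1-2/r.\tag{4}
$$

The spectrum of $R_\alpha$ lies in $[0,\Lambda]$, where $\Lambda=(1-\kappa)^{-1}$. The Fejér means of the even periodic extension of $g$ have the form
$$
g_m(\lambda)=\sum_{k=0}^m\hat g_k\cos(\pi k\lambda/\Lambda),\qquad|\hat g_k|\le C,\qquad\|g-g_m\|_\infty\le Cm^{-\gamma_2},
$$
for some $\gamma_2>0$. For self-adjoint $R,R'$, Duhamel's formula gives $\|e^{itR}-e^{itR'}\|\le|t|\,\|R-R'\|$ in operator norm. If both spectra lie in $[0,\Lambda]$, it follows that
$$
\|g(R)-g(R')\|\le Cm^{-\gamma_2}+Cm^2\|R-R'\|.\tag{5}
$$
Optimizing over $m$ and using (4) proves stability.

**Parallel solvability.** Let $\alpha$ be a step function at mesh $n$. Let $R_{\alpha,K}$ be the Galerkin solution operator in the orthonormal sine basis with frequencies in $\{1,\dots,K\}^d$.

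Reflect $\alpha$ evenly and mollify it at scale $\xi$. This gives $\alpha_\xi$ with $\|\alpha-\alpha_\xi\|\le C(n\xi)^{1/2}$ and $|\nabla\alpha_\xi|\le C/\xi$. The function $u=R_{\alpha_\xi}f\in H_0^1$ satisfies
$$
-\Delta u=(f+\nabla\alpha_\xi\cdot\nabla u)/\alpha_\xi ,
$$
so $\|\Delta u\|\le C\|f\|/\xi$. Truncating its sine series costs at most $C\|f\|/(K\xi)$ in $H^1$. Céa's lemma and (4) yield
$$
\|R_\alpha-R_{\alpha,K}\|\le C(n\xi)^{\gamma_1/2}+C/(K\xi).
$$

By (5) and $g(0)=0$, it suffices to apply $g_m(A^{-1})$ to the sine coefficients of $f$, where $A$ is the stiffness matrix and $m,K\le\mathrm{poly}(n/\varepsilon)$. The entries of $A$ and the coefficients of $f$ are sums, over cells, of input values times elementary trigonometric integrals. The $\hat g_k$ are approximated by Riemann sums with polynomially many nodes.

The spectrum of $A$ lies in $[1-\kappa,CK^2]$. With $\tau=c/K^2$,
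$$
A^{-1}=\tau\prod_{j\ge0}\big(I+(I-\tau A)^{2^j}\big),
$$
and $O(\log\frac n\varepsilon)$ factors suffice. This inversion by repeated squaring is also used by Kutyniok et al. (2022). A Taylor polynomial of logarithmic degree then approximates $\exp(i\pi A^{-1}/\Lambda)$. Binary powering, for all $k\le m$ in parallel, gives its powers, whose real parts are the required cosines. In total there are $O(\log\frac n\varepsilon)$ rounds of matrix products of polynomial dimension.

### D.2 Navier–Stokes

We use Picard iteration, as Furuya et al. (2025) do for semilinear parabolic equations, and process all time steps in parallel. Write $\mathcal B(\zeta,\zeta')=-\nabla\cdot(u[\zeta]\zeta')$, where $u[\zeta]$ is the velocity of the mean-zero vorticity $\zeta$. Since $u[\zeta]\in H^1\subset L^4$ and $L^{4/3}\subset H^{-1/2}$,
$$
\|e^{\nu t\Delta}\mathcal B(\zeta,\zeta')\|_{H^r}\le Ct^{-3/4-r/2}\|\zeta\|\,\|\zeta'\|,\qquad r\in\{0,\tfrac14\},\quad0<t\le t_*.\tag{6}
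$$
Hence there is a constant $\tau>0$ dividing $t_*$ with the following property. For $\|\zeta_0\|\le2$, the map
$$
\Phi(\zeta)(t)=e^{\nu t\Delta}\zeta_0+\int_0^te^{\nu(t-t')\Delta}\mathcal B(\zeta,\zeta)(t')\,dt'
$$
is a $\frac12$-contraction of the ball $\sup_{t\le\tau}\|\zeta(t)\|\le3$.

**Stability.** The exact solution satisfies $\|\zeta(t)\|\le1$ by the enstrophy inequality. The fixed point of $\Phi$ is $2$-Lipschitz in $\zeta_0$. So $\mathcal G$ is $2^{t_*/\tau}$-Lipschitz.

**Parallel solvability.** Step data at mesh $n$ have $H^{1/4}$ norm at most $Cn$. Duhamel's formula and (6) give, on $[0,t_*]$,
$$
\|\zeta(t)\|_{H^{1/4}}\le Cn,\qquad\|\zeta(t+h)-\zeta(t)\|\le Cnh^{1/8}.
$$
Let $h$ divide $\tau$. Define $\tilde\Phi(\zeta)(t)$ as the projection of $\Phi(\zeta)(h\lfloor t/h\rfloor)$ onto frequencies at most $K$. This is again a $\frac12$-contraction of the same ball. If it is started from approximate data $\tilde\zeta_0$ of norm at most $2$, its fixed point lies within
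$$
2\|\tilde\zeta_0-\zeta_0\|+Cn(K^{-1/4}+h^{1/8})
$$
of the exact solution.

There are only $t_*/\tau=O(1)$ time intervals. So $K,1/h\le\mathrm{poly}(n/\varepsilon)$ and $O(\log\frac1\varepsilon)$ iterations per interval, started from zero, give accuracy $\varepsilon$. The iterates are trigonometric polynomials that are piecewise constant in time. On their polynomially many coefficients, $\tilde\Phi$ is a quadratic map whose coefficients are elementary functions of the indices. Each iteration therefore takes $O(\log\frac n\varepsilon)$ parallel steps.

### D.3 Hamilton–Jacobi

By the Lax–Oleinik formula, $u(t_*,x)$ is the infimum of
$$
u_0(X(0))+\int_0^{t_*}\Big(\tfrac12|\dot X|^2-V(X)\Big)dt
$$
over paths on the torus that end at $x$. For $h=t_*/m$, consider the discrete action
$$
u_0(X_0)+\sum_{k<m}\Big(\frac{\mathrm{dist}(X_k,X_{k+1})^2}{2h}-hV(X_k)\Big),\qquad X_m=x.
$$
In both problems, comparison with the constant path shows that near-minimizers have bounded kinetic action, hence bounded length. Sampling a path does not increase its kinetic action, and geodesic interpolation of a sequence preserves it. In either direction the potential term changes by $O(h)$. So the two infima differ by $O(h)$.

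Moving all nodes, including $x$, to the mesh $n$ and replacing $u_0,V$ by a reading changes each discrete action by $O(m^2/n)$. Powers of two $m\asymp1/\varepsilon$ and $n\asymp\varepsilon^{-3}$, with large enough constants, therefore give uniform accuracy $\varepsilon/4$.

The discrete minimum is obtained by applying the $m$-th min-plus power of an $n^d\times n^d$ matrix to the vector of initial values. This takes $\log_2m$ min-plus squarings and one min-plus matrix–vector product. By B.1 it is a program of polylogarithmic length with polynomially many processors, and Theorem 4.1(a) completes the proof. $\square$
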